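# Short Proofs of the Conversion from Symmetric Private Information Retrieval to Secret Sharing and of Its Linear Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Hayashi showed that symmetric private information retrieval (SPIR) yields non-perfect secret sharing (NSS) with the same access structure and rate, and that the converse holds for completely secure linear protocols. We give short proofs of both relations. For imperfect protocols, their argument compares query distributions through the Pinsker and Alicki–Fannes inequalities. We show that a single coincidence of two queries suffices.

The quantitative bound printed in their theorem is false, so we prove corrected bounds. Let the SPIR protocol have $f\ge2$ files, error $\alpha$, server leakage $\beta$ and user leakage $\gamma$, and let $b$ be the number of maximal colluding sets. If $b\gamma<\log f$, there is an NSS protocol with the same rate, error at most $\alpha$ and leakage at most $\beta$. If $\alpha$ is also below an explicit threshold, there is one with the same rate, the same randomness rate and zero error. Its leakage bound does not involve $\gamma$, and it vanishes with $(\alpha,\beta)$ for a fixed access structure and file size. An averaged bound holds for all parameters.

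## I. Introduction

### A. Non-Perfect Secret Sharing and Symmetric Private Information Retrieval

In secret sharing [2], [3], a dealer distributes shares of a secret to $n$ players. Authorized sets of players must recover the secret, and forbidden sets must learn nothing about it. NSS allows sets that are of neither kind. In private information retrieval [4], a user downloads one of $f$ files from $n$ servers and hides its index from them. SPIR [5] also hides the remaining files from the user. One access structure can describe both tasks: the authorized sets are the sets of servers whose answers suffice, and the forbidden sets are those that may collude.

Converse proofs for SPIR rely on the fact that a forbidden set's answers are independent of the retrieved file. Sun and Jafar [6] proved this for single servers by exchanging the requested index for another one. The papers [7] and [8] treated threshold and arbitrary collusion. The paper [9] related two-server SPIR to conditional disclosure of secrets, and [10] studied retrieval with leakage in both directions.

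The closest work is that of Song and Hayashi [1]. Their main theorem [1, Theorem 2] converts SPIR, possibly imperfect, into NSS by letting the dealer simulate the servers. They also proved the equivalence of completely secure linear SPIR, completely secure linear NSS, and multi-target monotone span programs (MMSP) [1, Corollary 5]. Quantum versions followed in [11]. We know of no treatment of the imperfect conversion other than [1].

### B. Main Results

Theorem 1 is the conversion from SPIR to NSS. Let $m$ be the size of the file alphabet. Let $a$ and $b$ be the numbers of minimal authorized and maximal forbidden sets. The theorem has three parts, all of which preserve the rate.

1. For all $(\alpha,\beta,\gamma)$, we bound the error and the leakage of the simulation of [1], for each set, on average over its public parameters. The dependence on $\gamma$ is linear, whereas it is of order $\sqrt\gamma\log(1/\gamma)$ in [1].
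2. If $b\gamma<\log f$, a dealer who draws the other files privately attains security $(\alpha,\beta)$.
3. If $b\gamma<\log f$, a dealer who uses only the servers' randomness attains error at most $\lfloor am\alpha\rfloor/m$, which is zero for $\alpha<1/(am)$. The leakage bound vanishes with $(\alpha,\beta)$ for fixed $a,b,m$.

Theorem 2 is the linear equivalence. This theorem and the completely secure case of Theorem 1 have exactly the strength stated in [1].

For imperfect protocols, **our statement differs from [1, Theorem 2], because that statement is false as printed**. Its leakage bound tends to $-\infty$ as $\alpha\to0$, and correcting this slip is not enough. When the secret alphabet and the randomness are preserved, the error $\alpha$ cannot always be kept, and no vanishing bounds hold uniformly over access structures. Section VI gives the counterexamples. We do not claim that our dependence on $a$ and $b$ is optimal in every term.

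### C. Basic Idea

Server secrecy is required for every value of the user's randomness. Suppose that the queries sent to a set $B$ in a request for file $k$ also occur in some request for another file, however unlikely that request is. The servers in $B$ compute the same answers in both cases. In the second case file $k$ is protected by server secrecy, so these answers contain at most $\beta$ bits about it.

If no such second request exists, the queries reveal the index completely. This can happen with probability at most $\gamma/\log f$.

Exchanging the index is the idea of [6] and [1, Lemma 1]. The new point is that the imperfect case needs only an overlap of supports, and no closeness of distributions. This removes the variational distance computation and the Pinsker and Alicki–Fannes inequalities from [1, Appendix B]. The guessing-probability bound used there is not needed either. Only the chain rule, Fano's inequality and averaging remain.

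### D. Organization

Section II fixes the model and Section III states the theorems. Sections IV and V prove them. Section VI compares Theorem 1 with the printed statement and is not used in the proofs. Section VII concludes.

*Notations.* Logarithms have base 2, all alphabets are finite, and $[n]=\{1,\dots,n\}$. For $X=(X_1,\dots,X_n)$ and $C\subset[n]$, we write $X_C=(X_j)_{j\in C}$. With $h_2$ the binary entropy, put
$$\varphi(t)=\max_{0\le p\le\min(t,1)}\{h_2(p)+p\log m\}.$$
For $t\le m/(m+1)$ this equals $h_2(t)+t\log m$. We use Fano's inequality [12] in the following form: if $L$ takes $m$ values and some function of $D$ differs from $L$ with probability at most $t$, then $H(L|D)\le\varphi(t)$.

## II. Formal Definition of NSS and SPIR

The model is that of [1]. An *access structure* $(\mathfrak A,\mathfrak B)$ consists of two disjoint nonempty families of subsets of $[n]$. The family $\mathfrak A$ is closed under supersets and has $a$ minimal members. The family $\mathfrak B$ is closed under subsets and has $b$ maximal members.

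### A. Symmetric private information retrieval

**Definition 1 (SPIR).** Let $|\mathcal M|=m\ge2$ and $f\ge2$. The files $M=(M_1,\dots,M_f)\in\mathcal M^f$, the servers' seed $U\in\mathcal U$, the index $K\in[f]$ and the user's randomness $R\in\mathcal R$ are independent and uniform. When $(K,R)=(k,r)$, server $j$ receives the query $Q_j(k,r)$ and answers
$$D_j^{k,r}=g_j(Q_j(k,r),M,U)\in\mathcal D_j ,$$
where $Q_j$ and $g_j$ are deterministic. The protocol has *security* $(\alpha,\beta,\gamma)$ if the following hold.

- **Correctness.** For all $k,r$ and $A\in\mathfrak A$, there is a decoder $\delta_A^{k,r}$ with $\Pr[\delta_A^{k,r}(D_A^{k,r})\ne M_k]\le\alpha$.
- **Server secrecy.** For all $k,r$, we have $I(M_{[f]\setminus\{k\}};D^{k,r})\le\beta$.
- **User secrecy.** For all $B\in\mathfrak B$, we have $I(K;Q_B(K,R))\le\gamma$.

The *rate* is $\log m/\sum_j\log|\mathcal D_j|$, and the *randomness rate* is $\log|\mathcal U|/\log m$.

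In [1], server $j$ sees only a function of $U$, which we absorb into $g_j$. The decoders in [1] are maximum likelihood decoders. These minimize the error for a uniform message, so the correctness conditions agree.

### B. Non-perfect secret sharing

**Definition 2 (NSS).** The secret $L\in\mathcal M$ and the dealer's randomness $U\in\mathcal U$ are independent and uniform. The shares $S\in\mathcal S_1\times\dots\times\mathcal S_n$ are a function of $(L,U)$. The *error* of a set $A$ is the least error probability in decoding $L$ from $S_A$. The *leakage* to a set $B$ is $I(L;S_B)$.

The protocol has *security* $(\alpha,\beta)$ if every $A\in\mathfrak A$ has error at most $\alpha$ and every $B\in\mathfrak B$ has leakage at most $\beta$. Its *rate* is $\log m/\sum_j\log|\mathcal S_j|$, and its *randomness rate* is $\log|\mathcal U|/\log m$.

A SPIR or NSS protocol is *completely secure* if all its security parameters are zero.

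### C. Linear protocols and MMSP

Fix a field $\mathbb F_q$, dimensions $x,y,z$, and a position map $\tau:[z]\to[n]$. Party $j$ holds the rows indexed by $\tau^{-1}(j)$ of any vector or matrix with $z$ rows. Let $\mathcal M=\mathbb F_q^x$ and $\mathcal U=\mathbb F_q^y$. Below, $\mathsf J\in\mathbb F_q^{z\times x}$ and $\mathsf H\in\mathbb F_q^{z\times y}$.

**Definition 3 (Linear protocols).** An NSS protocol is *linear* if $S=\mathsf JL+\mathsf HU$. A SPIR protocol is *linear* if $Q(k,r)\in\mathbb F_q^{z\times fx}$ and $D^{k,r}=Q(k,r)M+\mathsf HU$. It is *projected linear* if, moreover, $\mathcal R=\mathbb F_q^{y\times fx}$ and
$$Q(k,r)=\mathsf J\mathsf E_k+\mathsf Hr,\tag{1}$$
where $\mathsf E_k$ is the matrix with $\mathsf E_kM=M_k$.

**Definition 4 (MMSP).** Let $\mathcal E\subset\mathbb F_q^{x+y}$ be spanned by the first $x$ unit vectors. Let $\mathcal V_C$ be spanned by the rows of $(\mathsf J,\mathsf H)$ held by $C\subset[n]$. Then $(\mathsf J,\mathsf H)$ is an *MMSP* for $(\mathfrak A,\mathfrak B)$ if $\mathcal E\subset\mathcal V_A$ for all $A\in\mathfrak A$ and $\mathcal E\cap\mathcal V_B=\{0\}$ for all $B\in\mathfrak B$.

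## III. Main Results

### A. Conversion from SPIR to NSS

Fix a SPIR protocol together with its decoders.

**Protocol 1 (Simulation).** Let $k\in[f]$, $r\in\mathcal R$ and $w\in\mathcal M^{f-1}$ be public. In the NSS protocol $\Psi(k,r,w)$, the dealer takes the secret $L$ as file $k$, takes $w$ as the other files, and uses its randomness as the seed. The shares are the answers $D^{k,r}$. In the variant $\Psi(k,r)$, the dealer draws $w$ uniformly and keeps it private.

The protocol of [1] is $\Psi(1,r,w)$ for a particular $(r,w)$. The next protocol trades error for leakage. A trade of this kind appears in Kaced's work on almost-perfect secret sharing [13].

**Protocol 2 (Checked simulation).** Given $(k,r)$, call $d\in\mathcal D_1\times\dots\times\mathcal D_n$ *valid for* $\ell\in\mathcal M$ if $\delta^{k,r}_A(d_A)=\ell$ for every minimal $A\in\mathfrak A$. For each $\ell$, fix a vector $d(\ell)$, chosen valid for $\ell$ whenever this is possible. In $\Psi'(k,r,w)$, the dealer computes the shares of $\Psi(k,r,w)$. It distributes them if they are valid for $L$, and distributes $d(L)$ otherwise.

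By construction, all three protocols have the rate of the SPIR protocol. The protocols $\Psi(k,r,w)$ and $\Psi'(k,r,w)$ also have its randomness rate, while that of $\Psi(k,r)$ is larger by $f-1$.

**Theorem 1.** *Suppose that the SPIR protocol has security $(\alpha,\beta,\gamma)$.*

*(i) For each $A\in\mathfrak A$ and $B\in\mathfrak B$, on average over uniform $(k,r,w)$, the error of $A$ in $\Psi(k,r,w)$ is at most $\alpha$ and the leakage to $B$ is at most*
$$2\beta+\varphi(\alpha)+\frac{\gamma\log m}{\log f}.\tag{2}$$

*(ii) If $b\gamma<\log f$, then some $\Psi(k,r)$ has security $(\alpha,\beta)$.*

*(iii) If $b\gamma<\log f$, then some $\Psi'(k,r,w)$ has security $(\lfloor am\alpha\rfloor/m,\ \eta)$, where*
$$\eta=b\,\bigl(2\beta+\varphi(\alpha)+\varphi(a\alpha)\bigr).$$

Nonnegative numbers with average zero all vanish, so part (i) settles the completely secure case.

**Corollary 1.** *If the SPIR protocol is completely secure, then every $\Psi(k,r,w)$ is a completely secure NSS protocol with the same access structure, rate and randomness rate.*

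Part (iii) gives the conversion from nearly secure SPIR to nearly secure NSS.

**Corollary 2.** *If $\alpha<1/(am)$ and $\gamma<(\log f)/b$, there is an NSS protocol with the same access structure, rate and randomness rate that has security $(0,\eta)$, and hence security $(\alpha,\eta)$. For fixed $a,b,m$, we have $\eta\to0$ as $(\alpha,\beta)\to(0,0)$.*

### B. Equivalence of linear SPIR, linear NSS, and MMSP

**Theorem 2** ([1, Corollary 5]). *For fixed $(\mathfrak A,\mathfrak B)$ and $(q,x,y,z,\tau)$, the following are equivalent.*

*(a) A completely secure linear SPIR protocol exists for some $f\ge2$.*

*(b) A completely secure linear NSS protocol exists.*

*(c) An MMSP exists.*

*(d) A completely secure projected linear SPIR protocol exists for every $f\ge2$.*

*The same $(\mathsf J,\mathsf H)$ can be used in (b), (c) and (d). All these protocols have rate $x/z$ and randomness rate $y/x$.*

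## IV. Proof of Conversion from SPIR to NSS

Whenever $(k,r)$ is fixed, write
$$L=M_k,\qquad W=M_{[f]\setminus\{k\}},\qquad D=D^{k,r}.$$
Then $(L,D)$ is the secret and share vector of $\Psi(k,r)$. Since $W$ is independent of $(L,U)$, conditioning on $W=w$ gives $\Psi(k,r,w)$.

Call $(k,r)$ *exposed to* $B$ if there is no $(k',r')$ with $k'\ne k$ and $Q_B(k',r')=Q_B(k,r)$.

**Lemma 1.** *Let $B\in\mathfrak B$. At most a fraction $\gamma/\log f$ of the pairs $(k,r)$ are exposed to $B$. Every other pair satisfies*
$$I(L;D_B)\le\beta,\tag{3}$$
$$I(L;D_B|W)\le2\beta+\varphi(\alpha).\tag{4}$$

*Proof.* Let $p$ be the exposed fraction. For an exposed pair, the value of $Q_B$ determines $K$. Hence $H(K|Q_B)\le(1-p)\log f$, and so $\gamma\ge I(K;Q_B)\ge p\log f$.

If $(k,r)$ is not exposed, take $(k',r')$ with $k'\ne k$ and the same queries on $B$. Then $D_B$ and $D_B^{k',r'}$ are the same function of $(M,U)$. Server secrecy at $(k',r')$ gives
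$$I(L;D_B)=I(M_k;D_B^{k',r'})\le I(M_{[f]\setminus\{k'\}};D^{k',r'})\le\beta .$$

For (4), the chain rule gives
$$\begin{aligned}
I(L;D_B|W)&\le I(L,W;D_B)=I(L;D_B)+I(W;D_B|L)\\
&\le I(L;D_B)+I(W;D,L)\\
&\le I(L;D_B)+I(W;D)+H(L|D).
\end{aligned}$$
The last three terms are at most $\beta$, $\beta$ and $\varphi(\alpha)$. This follows from (3), server secrecy at $(k,r)$, and Fano's inequality, respectively. ∎

*Proof of Theorem 1.* **(i)** Fix $(k,r)$. The decoder $\delta_A^{k,r}$ has error at most $\alpha$ on average over $w$. The leakage to $B$, averaged over $w$, is $I(L;D_B|W)$. Bound it by (4) for unexposed pairs and by $\log m$ for exposed pairs. Averaging over $(k,r)$ gives (2).

**(ii)** Since $b\gamma/\log f<1$, the union bound gives a pair $(k,r)$ that is exposed to no maximal forbidden set. By (3), the leakage of $\Psi(k,r)$ to these sets, and hence to their subsets, is at most $\beta$. Its error is at most $\alpha$ by the correctness of SPIR.

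**(iii)** Keep this pair $(k,r)$. Put $V=\bot$ if $D$ is valid for $L$, and $V=L$ otherwise. The union bound gives $\Pr[V\ne\bot]\le a\alpha$, so $H(V)\le\varphi(a\alpha)$.

If $\ell$ has no valid vector, then $L=\ell$ implies $V\neq\bot$. There are therefore at most $\lfloor am\alpha\rfloor$ such secrets. Every other secret always receives valid shares, and every authorized set contains a minimal one. Thus the error of $\Psi'(k,r,w)$ is at most $\lfloor am\alpha\rfloor/m$ for every $w$.

The checked shares are $S=D$ if $V=\bot$, and $S=d(V)$ otherwise. So $S_B$ is a function of $(D_B,V)$, and (4) gives, for each maximal $B\in\mathfrak B$,
$$I(L;S_B|W)\le I(L;D_B|W)+H(V)\le\eta/b .$$
Summing over these $b$ sets, we find a value $w$ with $\sum_B I(L;S_B|W=w)\le\eta$. Each term is nonnegative, so each is at most $\eta$. ∎

## V. Proof of the Linear Equivalence

The constructions are those of [1], but we pass from NSS to SPIR directly, without rank conditions. The link with span programs goes back to [14], [15], and the dimension count is standard (see [16]).

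*Proof of Theorem 2.* **(a)⇒(b).** Take any $r$. By Corollary 1, $\Psi(1,r,0)$ is completely secure. Its shares are $\mathsf JL+\mathsf HU$, where $\mathsf J$ consists of the first $x$ columns of $Q(1,r)$.

**(b)⇒(d).** Use the matrices of the NSS protocol in (1). The columns of $Q(k,R)$ are independent sharings of the columns of $\mathsf E_k$. The shares of a forbidden set have the same distribution for every secret, so $\gamma=0$. For fixed $(k,r)$,
$$D^{k,r}=\mathsf JM_k+\mathsf H(rM+U),$$
and $rM+U$ is uniform and independent of $M$. The answers are thus a sharing of $M_k$ with fresh randomness. Authorized sets recover $M_k$, and the answers are independent of the other files. Hence $\alpha=\beta=0$.

**(d)⇒(a).** A projected linear protocol is linear.

**(b)⇔(c).** A linear image of a uniform vector has entropy equal to the rank of the map times $\log q$. For $S=\mathsf JL+\mathsf HU$ and $C\subset[n]$, it follows that
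$$\frac{I(L;S_C)}{\log q}=\dim\mathcal E+\dim\mathcal V_C-\dim(\mathcal E+\mathcal V_C)=\dim(\mathcal E\cap\mathcal V_C).$$
The set $C$ has zero error exactly when this number is $x$, and zero leakage exactly when it is $0$. These are the two conditions of Definition 4. ∎

## VI. Examples and Comparison with the Printed Bound

The statement [1, Theorem 2] asserts that a particular $\Psi(1,r,w)$ always has security $(\alpha,\xi)$, where
$$\xi=2\beta+\bigl(1-\alpha+4\sqrt{2\gamma f}\bigr)\log m+2h_2\bigl(\sqrt{2\gamma f}\bigr)+h_2(1-\alpha)+\log\alpha .$$
This is negative for small $\alpha$, because [1, Appendix B] treats $\alpha$ as a success probability. Exchanging $\alpha$ and $1-\alpha$ gives the presumably intended bound
$$\xi^\circ=2\beta+\bigl(\alpha+4\sqrt{2\gamma f}\bigr)\log m+2h_2\bigl(\sqrt{2\gamma f}\bigr)+h_2(\alpha)+\log(1-\alpha).$$

The proof in [1] estimates averages over $(r,w)$ for one set at a time. It then assumes that a single $(r,w)$ meets all these estimates. Theorem 1(i) is the averaged statement.

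Part (i) also holds with $k=1$ fixed and $\gamma$ replaced by $f\gamma$, because $(1,r)$ is exposed for at most a fraction $f\gamma/\log f$ of the values $r$. Whenever $\xi^\circ$ is defined, $f\gamma/\log f\le\sqrt{2\gamma f}$. We may assume $\alpha\le1-1/m$, which blind guessing attains. Our averaged bound is then at most $\xi^\circ$ without its last term. The first example shows that this term has to be dropped.

In Examples 1–3, $\mathfrak A=\{[n]\}$ with $n\ge2$, and $\mathfrak B$ consists of the sets of size at most one. Thus $a=1$ and $b=n$. All four examples have $f=2$.

**Example 1 (The term $\log(1-\alpha)$ must be dropped).** Let $m=2$, let the queries be constant, and let every server answer $M_1\oplus M_2$. The security is $(1/2,0,0)$, so $\xi=\xi^\circ=1/2$. However, every $\Psi(k,r,w)$ leaks one bit to every player.

**Example 2 (The condition on $\gamma$ in (iii) is sharp).** Let $m=2$ and $|\mathcal U|=1$. The user sends $k$ to one uniformly chosen server and a blank to the others. The chosen server answers $M_k$, and the others answer $0$. The security is $(0,0,1/n)$, so $b\gamma=\log f$, and $\xi^\circ\to0$ as $n\to\infty$.

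In any NSS protocol with a one-bit secret and no randomness, each share is either constant or determines the secret. Hence the error is $1/2$, or some player learns the whole secret. So no conversion that preserves $m$ and the randomness rate has vanishing error and leakage bounds depending only on $(\alpha,\beta,\gamma,m,f)$.

**Example 3 (For these protocols, the coefficient of $\beta$ must grow with $b$).** Let $n$ be prime and $\mathcal M=\mathbb F_n^n$. Applying Theorem 2 to additive secret sharing gives a completely secure SPIR protocol, whose answers we denote by $D^\circ$.

Extend it as follows. The user draws independent uniform $\rho_1,\rho_2\in\mathbb F_n$. For $i=1,2$, server $j$ receives $\rho_i+j$ if $i=k$, and $\rho_i$ otherwise. The server appends $M_i$ to its answer if this value equals the first coordinate of $M_{3-i}$, and appends a blank otherwise. The two values that a server receives are uniform for either $k$, so $\alpha=\gamma=0$.

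Fix $(k,r)$ and use the notation of Section IV. Let $W_1$ be the first coordinate of $W$. Let $Y=W$ if the first coordinate of $L$ is $\rho_{3-k}$, and $Y=\bot$ otherwise. The appended symbols are functions of $(L,W_1,Y)$, while $D^\circ$ determines $L$ and is independent of $W$. Therefore
$$I(W;D)\le H(W_1)+H(Y|L)=2\log n,$$
and we may take $\beta=2\log n$.

For every $(k,r,w)$, the player $j$ with $\rho_k+j=w_1$ receives $L$ itself. Thus $\Psi(k,r,w)$, which equals $\Psi'(k,r,w)$ here, leaks $n\log n=b\beta/2$ bits. This exceeds $\xi^\circ=2\beta$ for $n\ge5$.

**Example 4 (The error $\alpha$ cannot always be kept).** Let $n=4$, $\mathcal M=\{0,1,2\}$ and $|\mathcal U|=1$. Let $\mathfrak A$ consist of the sets of size at least two, and let $\mathfrak B=\{\emptyset\}$. The user sends $k$ to every server. The four answer bits are $0000$ if $L=0$ and $1111$ if $L=1$. If $L=2$, they are $1100$, $1010$ or $1001$, according to the other file. Any two positions agree in exactly one of these three words. Decoding $00$ as $0$, $11$ as $1$, and anything else as $2$ gives $\alpha=1/9$. Also $\gamma=0$.

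An NSS protocol with $m=3$ and no randomness has errors that are multiples of $1/3$. So error at most $1/9$ means zero error, which requires $|\mathcal S_i||\mathcal S_j|\ge3$ for all $i\ne j$. Equal rate requires $\prod_j|\mathcal S_j|=16$. Together these force all four shares to be bits. Each bit confuses one of the three pairs of secrets, so two of the bits confuse the same pair. The corresponding two players cannot decode without error.

## VII. Conclusion

The conversion from SPIR to NSS rests on one alternative. Either the queries to a forbidden set reveal the index, or they also occur for another index and server secrecy applies. This gives the completely secure conversion of [1] and an averaged bound for all parameters. When $b\gamma<\log f$, it also gives individual NSS protocols whose security bounds do not involve $\gamma$. The converse for completely secure linear protocols follows by sharing the columns of $\mathsf E_k$. We have not determined the best dependence on the access structure in Theorem 1(iii).
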